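# A Short Convergence Proof for Mix Hard Thresholding Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mix hard thresholding pursuit (MixHTP) is an algorithm of Hu, Hu, Yang and Zhang for least squares problems with a sparsity constraint, a group sparsity constraint and a convex constraint. In this paper, we give a short, self-contained proof of their approximate recovery theorem, with smaller constants. One inequality handles both thresholding steps in either order, and the pursuit step needs only the nonexpansiveness of a convex projection. The original statement requires two corrections: $1-\mu$ must be read as $|1-\mu|$ when the stepsize $\mu$ exceeds one, and the bound for the first iteration needs a mix sparse initial point. Explicit examples show that the statement is false if either correction is omitted.

**Keywords:** Hard thresholding pursuit · Mix sparse structure · Restricted isometry property · Convergence property

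## 1 Introduction

Many regression and signal recovery problems ask for a vector with few nonzero entries, concentrated in few prescribed groups; see, e.g., [12]. Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and let $\mathcal G_1,\dots,\mathcal G_N$ be a partition of $[n]:=\{1,\dots,n\}$ into groups. The constrained mix sparse optimization problem is

$$\min_{x\in\mathbb R^n}\|Ax-b\|^2\quad\text{s.t. } x\in\mathcal M\cap\mathcal C,\tag{1}$$

where $\mathcal C$ is closed and convex, and $\mathcal M$ consists of the vectors with at most $s$ nonzero entries and at most $S$ nonzero groups.

Hard thresholding pursuit (HTP) was introduced by Foucart [7] for sparsity alone, and has been extended to joint sparsity [2] and hierarchical sparsity [11]. Related thresholding methods treat double sparse regression [13] and sparsity with a convex constraint [5]. For problem (1), Hu, Hu, Yang and Zhang [9] proposed the MixHTP. Their main result [9, Theorem 4.1] is a linear convergence estimate under the restricted isometry property (RIP) and its group version.

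The proof in [9], which is the only one we know, follows that of [7]. It bounds the loss at each thresholding step separately. It then splits the error on and off the selected support, estimates the first part through a variational inequality, and solves a quadratic inequality for the total error.

The present paper avoids this analysis of the pursuit step. We show that treating the two thresholding steps together saves a factor $\sqrt2$ (Lemma 4.1). The saving pays for a cruder and much shorter pursuit estimate (Lemma 4.2), which costs a factor $1+\delta_{2s}$, where $\delta_{2s}$ is a restricted isometry constant. The hypothesis of the theorem forces $1+\delta_{2s}<4/3<\sqrt2$, so the resulting bound is stronger than the original one.

Several ingredients are borrowed. The comparison of retained and discarded entries comes from [7], and its use at both thresholding steps comes from [9]. Lemma 4.2 is an argument in the style of Céa's lemma [4], and working with residuals is familiar in the study of thresholding algorithms [14]. Our contribution is the joint inequality of Lemma 4.1 and the observation that it makes such an elementary pursuit estimate sufficient.

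For stepsizes $\mu\le1$, Theorem 4.1 below has exactly the RIP hypothesis and the constants of [9, Theorem 4.1]. For $\mu>1$, it has $|1-\mu|$ in place of $1-\mu$. It also states the condition $x^{k-1}\in\mathcal M$, which the proof in [9] uses tacitly and which is automatic for $k\ge2$. Section 5 shows that neither change can be omitted.

For $\Gamma\subseteq[n]$, we write $\sharp(\Gamma)$ for its cardinality and $\sharp_G(\Gamma)$ for the number of groups that it meets. The vector $x_\Gamma\in\mathbb R^n$ agrees with $x$ on $\Gamma$ and vanishes elsewhere, and $A_\Gamma$ is formed by the columns of $A$ indexed by $\Gamma$. The Euclidean and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$, and $\mathbf 1$ is the all-ones vector.

Section 2 contains the one RIP estimate that we need, and Section 3 recalls the algorithm. The theorem is proved in Section 4. Section 5 gives the counterexamples, and Section 6 concludes.

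## 2 Restricted Isometry Property

The following constants were introduced in [3] and [6], respectively.

**Definition 2.1.** *The restricted isometry constant $\delta_t$ is the smallest $\delta\ge0$ such that*

$$(1-\delta)\|x\|^2\le\|Ax\|^2\le(1+\delta)\|x\|^2$$

*whenever $\sharp(\operatorname{supp}(x))\le t$. The group restricted isometry constant $\Delta_t$ is defined in the same way with $\sharp_G$ in place of $\sharp$.*

Equivalently, $\delta_t$ and $\Delta_t$ are the maxima of $\|I-A_\Gamma^\top A_\Gamma\|_2$ over $\sharp(\Gamma)\le t$ and over $\sharp_G(\Gamma)\le t$, respectively. Both are nondecreasing in $t$. The next estimate is standard; see [8, Lemmas 6.16 and 6.20] and, for general stepsizes, [10].

**Lemma 2.1.** *Let $\mu>0$, $v\in\mathbb R^n$ and $\varepsilon\in\mathbb R^m$. If $\sharp(\Gamma)\le2s$ and $\sharp(\Gamma\cup\operatorname{supp}(v))\le3s$, then*

$$\big\|\big((I-\mu A^\top A)v+\mu A^\top\varepsilon\big)_\Gamma\big\|\le(|1-\mu|+\mu\delta_{3s})\|v\|+\mu\sqrt{1+\delta_{2s}}\,\|\varepsilon\|.$$

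*The same assertion holds with $(\sharp_G,S,\Delta)$ in place of $(\sharp,s,\delta)$.*

*Proof.* Let $\Lambda:=\Gamma\cup\operatorname{supp}(v)$. Since $I-\mu A^\top A=(1-\mu)I+\mu(I-A^\top A)$, the left-hand side is at most

$$\big(|1-\mu|+\mu\|I-A_\Lambda^\top A_\Lambda\|_2\big)\|v\|+\mu\|A_\Gamma\|_2\|\varepsilon\|.$$

Definition 2.1 now gives both assertions. □

## 3 Mix Hard Thresholding Pursuit

Let $\mathcal T_0$ keep the $s$ entries of largest magnitude, and let $\mathcal T_1$ keep the $S$ groups of largest Euclidean norm. Both operators set all other entries to zero, and ties are broken arbitrarily.

**Algorithm 1** (MixHTP [9]). Choose $x^0\in\mathcal C$, $\mu>0$ and $r\in\{0,1\}$. Take $\omega=0$ if $\mathbf 0\in\mathcal C$, and $\omega>0$ otherwise. For $k=1,2,\dots$, compute:

1. $g^k:=x^{k-1}-\mu A^\top(Ax^{k-1}-b)$.
2. $y^k:=g^k$ if $g^k\ne\mathbf 0$, and $y^k:=\frac{\omega}{\sqrt n}\mathbf 1$ otherwise.
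3. $z^k:=\mathcal T_{1-r}(\mathcal T_r(y^k))$.
4. $x^k:=\arg\min_{x\in\Omega^k}\|Ax-b\|^2$, where $\Omega^k:=\{x\in\mathcal C:\operatorname{supp}(x)\subseteq\operatorname{supp}(z^k)\}$.

As in [9], we consider a sequence generated by the algorithm, so each $\Omega^k$ is nonempty. Denote the supports after the two thresholding steps by

$$\Phi^k:=\operatorname{supp}(\mathcal T_r(y^k))\quad\text{and}\quad\Xi^k:=\operatorname{supp}(z^k).$$

For either value of $r$, one of these sets has at most $s$ elements and the other meets at most $S$ groups. Since $\Xi^k\subseteq\Phi^k$, it follows that $x^k\in\mathcal M$ for all $k\ge1$.

## 4 Convergence Analysis

Throughout this section we use the following notation.

(H1) The vector $\bar x\in\mathcal M\cap\mathcal C$ satisfies $b=A\bar x+\varepsilon$, and $\Psi:=\operatorname{supp}(\bar x)$.

(H2) As in [9], the correction $e^k$ is the vector of least norm such that $(\bar x+e^k)_{\Xi^k}\in\Omega^k$.

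We need two lemmas. The first bounds the part of $\bar x$ that the selected support misses.

**Lemma 4.1** (Mix thresholding). *Let $w:=y^k-\bar x$. Then*

$$\|\bar x_{\Psi\setminus\Xi^k}\|\le\|w_{\Psi\cup\Phi^k}\|+\|w_{\Psi\cup\Xi^k}\|.\tag{2}$$

*Proof.* We omit the superscript $k$. Since $\Psi$ has at most $s$ elements and meets at most $S$ groups, $\|v_\Psi\|\le\|\mathcal T_j(v)\|$ for every $v$ and $j\in\{0,1\}$. Taking $(v,j)=(y,r)$ and $(v,j)=(y_\Phi,1-r)$ gives

$$\|y_\Psi\|^2\le\|y_\Phi\|^2\quad\text{and}\quad\|y_{\Psi\cap\Phi}\|^2\le\|y_\Xi\|^2.$$

Add these inequalities and subtract $\|y_{\Psi\cap\Phi}\|^2+\|y_{\Psi\cap\Xi}\|^2$ from both sides to obtain

$$\|y_{\Psi\setminus\Xi}\|^2\le\|y_{\Phi\setminus\Psi}\|^2+\|y_{\Xi\setminus\Psi}\|^2.$$

Let $\alpha$ and $\beta$ be the two norms on the right of (2), and let $t:=\|w_\Psi\|\le\min(\alpha,\beta)$. As $y=w$ outside $\Psi$, the last inequality yields

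$$\|y_{\Psi\setminus\Xi}\|^2\le\alpha^2+\beta^2-2t^2\le(\alpha+\beta-t)^2,$$

because the last two expressions differ by $2(\alpha-t)(\beta-t)+t^2\ge0$. Therefore $\|\bar x_{\Psi\setminus\Xi}\|\le\|y_{\Psi\setminus\Xi}\|+t\le\alpha+\beta$. □

The second lemma says that $x^k$ is nearly as close to $\bar x$ as any point of $\Omega^k$.

**Lemma 4.2** (Pursuit). *Suppose that $\delta_{2s}<1$, and let $L:=\sqrt{\frac{1+\delta_{2s}}{1-\delta_{2s}}}$. Then, for every $p\in\Omega^k$,*

$$\|x^k-\bar x\|\le L\|p-\bar x\|+\frac{\|\varepsilon\|}{\sqrt{1-\delta_{2s}}}.\tag{3}$$

*Proof.* The set $A\Omega^k$ is nonempty and convex, and it is closed because $A$ is injective on the vectors supported in $\Xi^k$. The Euclidean projection $P$ onto such a set satisfies $\|P(u)-P(v)\|\le\|u-v\|$ for all $u,v$ [1, Proposition 2.2.1]. Step 4 says that $Ax^k=P(b)$. Hence

$$\|Ax^k-A\bar x\|\le\|P(b)-P(A\bar x)\|+\|P(A\bar x)-A\bar x\|\le\|\varepsilon\|+\|Ap-A\bar x\|.$$

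Both $x^k-\bar x$ and $p-\bar x$ have at most $2s$ nonzero entries, so Definition 2.1 gives (3). □

We can now prove the main theorem.

**Theorem 4.1** (Approximate recovery). *Let $\{x^k\}$ be generated by Algorithm 1 with $\mu>0$ and $r\in\{0,1\}$. Suppose that $\kappa:=\max(\delta_{3s},\Delta_{3S})\in(0,1)$ satisfies*

$$|1-\mu|+\mu\kappa<\sqrt{\frac{1-\kappa^2}{8}},\tag{4}$$

*and define*

$$\rho:=\frac{2\sqrt2\,|1-\mu|+\sqrt2\mu(\delta_{3s}+\Delta_{3S})}{\sqrt{1-\delta_{2s}^2}},\qquad C:=\frac{\sqrt2\mu\big(\sqrt{1+\delta_{2s}}+\sqrt{1+\Delta_{2S}}\big)}{\sqrt{1-\delta_{2s}^2}}+\frac{\sqrt{1+\delta_s}}{1-\delta_{2s}}.$$

*Then $\rho\in(0,1)$, and*

$$\|x^k-\bar x\|\le\rho\|x^{k-1}-\bar x\|+C\|\varepsilon\|+\frac{2}{1-\delta_{2s}}\|e^k\|+\frac{2\sqrt2}{\sqrt{1-\delta_{2s}^2}}\,\omega\tag{5}$$

*holds for all $k\ge2$, and also for $k=1$ if $x^0\in\mathcal M$.*

*Proof.* Let $v:=x^{k-1}-\bar x$. By Steps 1 and 2,

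$$w=y^k-\bar x=(I-\mu A^\top A)v+\mu A^\top\varepsilon+(y^k-g^k),\qquad\|y^k-g^k\|\le\omega.$$

One of the sets $\Psi\cup\Phi^k$ and $\Psi\cup\Xi^k$ has at most $2s$ elements, and the other meets at most $2S$ groups. Since $x^{k-1}\in\mathcal M$, adjoining $\operatorname{supp}(v)$ raises these counts to at most $3s$ and $3S$. Thus Lemma 2.1 applies to both terms on the right of (2), and

$$\|\bar x_{\Psi\setminus\Xi^k}\|\le\theta\|v\|+\tau\|\varepsilon\|+2\omega,$$

where $\theta:=2|1-\mu|+\mu(\delta_{3s}+\Delta_{3S})$ and $\tau:=\mu(\sqrt{1+\delta_{2s}}+\sqrt{1+\Delta_{2S}})$.

The point $p:=(\bar x+e^k)_{\Xi^k}\in\Omega^k$ satisfies $\|p-\bar x\|\le\|\bar x_{\Psi\setminus\Xi^k}\|+\|e^k\|$. Lemma 4.2 therefore gives

$$\|x^k-\bar x\|\le L\big(\theta\|x^{k-1}-\bar x\|+\tau\|\varepsilon\|+2\omega\big)+L\|e^k\|+\frac{\|\varepsilon\|}{\sqrt{1-\delta_{2s}}}.\tag{6}$$

It remains to compare constants. Since $\kappa\le|1-\mu|+\mu\kappa$, condition (4) implies $8\kappa^2<1-\kappa^2$, so $\delta_{2s}\le\kappa<1/3$. Consequently,

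$$L=\frac{1+\delta_{2s}}{\sqrt{1-\delta_{2s}^2}}<\frac{\sqrt2}{\sqrt{1-\delta_{2s}^2}},\qquad L\le\frac1{1-\delta_{2s}},\qquad\frac1{\sqrt{1-\delta_{2s}}}\le\frac{\sqrt{1+\delta_s}}{1-\delta_{2s}}.$$

Applying these three bounds to the three terms of (6) proves (5). Finally, (4) gives $0<\rho\le2\sqrt2\,(|1-\mu|+\mu\kappa)/\sqrt{1-\kappa^2}<1$. □

**Remark 4.1.** *Under (4), the coefficients of $\|x^{k-1}-\bar x\|$, $\|\varepsilon\|$, $\|e^k\|$ and $\omega$ in (6) are all strictly smaller than those in (5). Moreover, the derivation of (6) uses only $\delta_{2s}<1$ and $x^{k-1}\in\mathcal M$.*

This slightly relaxes the condition $\kappa<1/3$ of [9, Corollary 4.1].

**Corollary 4.1** (Exact recovery). *Let $\mathcal C=\mathbb R^n$ or $\mathbb R^n_+$, $\varepsilon=\mathbf 0$ and $\mu=1$. If $\kappa(1+2\kappa)^2<1$, in particular if $\kappa\le0.347$, then $\{x^k\}$ converges linearly to $\bar x$.*

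*Proof.* Here $\omega=0$, and $e^k=\mathbf 0$ because $\bar x_{\Xi^k}\in\Omega^k$. By (6), each iteration with $k\ge2$ multiplies the error by at most $L\theta\le2\kappa\sqrt{(1+\kappa)/(1-\kappa)}<1$. □

## 5 Counterexamples

This section explains the two corrections; it is not needed for the proof. The statement printed in [9] assumes

$$0<\mu<\frac1{1-\min(\delta_{3s},\Delta_{3S})}\quad\text{and}\quad1-\mu+\mu\kappa<\sqrt{\frac{1-\kappa^2}8}.\tag{7}$$

It asserts (5) with the rate $\hat\rho\in(0,1)$ obtained from $\rho$ by replacing $|1-\mu|$ with $1-\mu$.

In all the examples, the groups are singletons, $s=S=1$, $\mathcal C=\mathbb R^n$, $\varepsilon=\mathbf 0$ and $\bar x=(1,0,\dots,0)^\top$. Then $\Delta_t=\delta_t$, $e^k=\mathbf 0$ and $\omega=0$, and the assertion becomes

$$\|x^k-\bar x\|\le\hat\rho\,\|x^{k-1}-\bar x\|.\tag{8}$$

### 5.1 Stepsizes larger than one

In [9, Lemmas 2.1(i) and 2.2(i)], an upper bound for the eigenvalues of $I-\mu A_\Gamma^\top A_\Gamma$ is used as a bound for its norm. When $\mu>1$, a negative eigenvalue can have larger modulus. The following examples show that this affects the conclusion as well as the proof.

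**Example 5.1** (Failure for every $\mu>1$). Fix $\mu>1$, and let $A:=\operatorname{diag}(1,1,\sqrt{1-\delta})$ with $1-1/\mu<\delta<1$. Then $\delta_1=\delta_2=\delta_3=\delta$. As $\delta\downarrow1-1/\mu$, condition (7) eventually holds and $\hat\rho\to0$.

Take $x^0:=(0,\frac{2\mu}{\mu-1},0)^\top\in\mathcal M$. Then $y^1=(\mu,-2\mu,0)^\top$, so $\Xi^1=\{2\}$ and $x^1=\mathbf 0$. At $k=1$, the left-hand side of (8) equals $1$ for every $\delta$, whereas the right-hand side tends to $0$.

**Example 5.2** (Failure of convergence). Let $\mu=6$, and choose $A$ with

$$A^\top A=\frac17\begin{pmatrix}4&3&3\\3&7&0\\3&0&7\end{pmatrix}.$$

The eigenvalues are $1/7$, $1$ and $10/7$, so $\kappa=\delta_3=6/7$. Condition (7) holds, since it reads $6<7$ and $\frac17<\frac17\sqrt{13/8}$.

Starting from $x^0:=(0,\frac37,0)^\top\in\mathcal M$, we obtain

$$y^1=\tfrac1{49}(114,21,126)^\top,\qquad\Xi^1=\{3\},\qquad x^1=(0,0,\tfrac37)^\top.$$

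By symmetry, $x^2=x^0$. The iterates cycle at a constant positive distance from $\bar x$, and (8) fails for every $k$.

### 5.2 Initial points outside $\mathcal M$

**Example 5.3.** Let the rows of $A\in\mathbb R^{(n-1)\times n}$ be an orthonormal basis of $\mathbf 1^\perp$. Then $A^\top A=I-\frac1n\mathbf 1\mathbf 1^\top$ and $\delta_t=t/n$ for $t\le n$. With $n=100$ and $\mu=1$, conditions (4) and (7) hold, and $\hat\rho=\rho<0.09$.

For $x^0:=\bar x-\mathbf 1$ we have $Ax^0=b$, so $y^1=x^0$. The first entry of $y^1$ is zero, and hence so is that of $x^1$. Thus

$$\|x^1-\bar x\|\ge1>10\rho=\rho\|x^0-\bar x\|.$$

**Remark 5.1.** *Examples 5.1 and 5.2 can also be made underdetermined. Replace $A$ by the block diagonal matrix $\operatorname{diag}(A,B)$, where $B$ is the matrix of Example 5.3 in a sufficiently large dimension, and pad $\bar x$ and $x^0$ with zeros. The constants $\delta_1,\delta_2,\delta_3$ and the errors $\|x^k-\bar x\|$ are unchanged.*

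## 6 Conclusions

We derived the approximate recovery theorem for MixHTP from a joint inequality for the two thresholding steps and the nonexpansiveness of a projection. The argument covers both thresholding orders, noise and an arbitrary closed convex constraint, and it improves each coefficient of the error bound. The examples show that the original statement fails without the absolute value in $|1-\mu|$, and fails at the first iteration without a condition on the initial point.
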